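# The Limits of Constant Rank Constraint Qualifications for Mathematical Programs with Equilibrium Constraints: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many constraint qualifications (CQs) for mathematical programs with equilibrium constraints (MPECs), among them MPEC-CRSC and MPEC-RNNAMCQ, use only the active gradients at the reference point and the largest ranks that their subfamilies attain nearby. We determine how far conditions of this type can go. An MPEC with $C^2$ constraints has the cone continuity property if and only if this follows from such rank data after auxiliary variables and constraints are added. For a polynomial constraint mapping $F$, the error bound property or the Abadie CQ can be certified in this way if and only if it holds for both $F(x)$ and $-F(-x)$. We then prove that the weakest CQ of constant rank type is undecidable, already for polynomial nonlinear programs with a bounded number of variables and constraints. Every decidable CQ of this type can be strictly weakened to another decidable one without losing the error bound property, cone continuity or local preservation.

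## 1 Introduction

Complementarity constraints are degenerate by nature, so the theory of MPECs relies on CQs that tolerate linearly dependent gradients. A main source of such CQs is the constant rank condition (CRCQ) of Janin [1]. For nonlinear programs (NLPs) it was weakened to constant positive linear dependence (CPLD) [2], to the relaxed versions RCRCQ and RCPLD [3, 4], and to the constant rank of the subspace component (CRSC) [5]. The same development has taken place for MPECs and disjunctive systems [6, 7, 8, 9].

Ramos [10] introduced MPEC-CRSC and MPEC-RNNAMCQ in order to single out exactly the gradients whose behaviour matters near a feasible point. He measured them against three requirements: local preservation, the error bound property, and the cone continuity property (MPEC-CCP) [11, 12], which governs the convergence of algorithms. This raises two questions. How much can be deduced from ranks of gradients? Is there a final, weakest condition of this kind that one can write down?

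To make these questions precise, we define the *profile* of a constraint system. It consists of the Jacobian at the reference point and the largest nearby rank of every subfamily of active gradients. A condition is of *constant rank type* if it depends only on the profile. We prove the following.

1. Every polynomial MPEC has a *lifting*, obtained by adding variables and harmless constraints, whose profile determines the original constraints up to changes of coordinates and the rescalings $F(\varepsilon x)/\varepsilon$, with the linearization as limiting case (Theorem 4.1). For polynomial data this tells exactly when ranks can certify an error bound or the Abadie CQ after a lifting.
2. For $C^2$ data, MPEC-CCP holds if and only if it is guaranteed by the profile of a $C^1$ lifting (Theorem 4.3). This is a converse, up to lifting, to implications such as [10, Theorem 4.2].
3. The weakest CQ of constant rank type is undecidable (Theorem 5.1). No decidable CQ of this type is the weakest one, even among those that meet the three requirements of [10] (Corollary 5.2).

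The weakest CQ for NLPs, without restriction on its form, is Guignard's [13]. Recent work refines CRSC by using ranks on a submanifold [14], and studies CQs in generic families [15]. We know of no earlier study of what rank data as a whole can express.

Our first result is modelled on Mnëv's universality theorem [16] and on the recovery of field operations from algebraic dependence [17]. We also use classical functional equations [18]. The use of equations between functions of separate variables to express substitution goes back at least to Becker [19]. Hilbert's tenth problem was encoded in differential equations by Adler [20] and by Denef and Lipshitz [21]. The new step is to impose such equations through ranks of gradients of $C^1$ constraints.

Section 2 fixes the notation. Section 3 defines profiles and states the encoding theorem on which the rest depends. Section 4 compares rank conditions with other MPEC-CQs, Section 5 treats decidability, and Section 6 concludes. Two longer proofs are in the appendix.

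## 2 Preliminaries and basic assumptions

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le H(x)\perp G(x)\ge 0,$$

with $C^1$ data, near a feasible point. We move that point to the origin, delete the inactive inequalities, and replace each complementarity pair that is not bi-active by its active equation. The constraints then read

$$F(x)\in\Lambda:=\mathbb R^p_-\times\{0\}^q\times\mathcal C^m,\qquad F(0)=0, \tag{1}$$

where $\mathcal C:=\{(c_1,c_2)\in\mathbb R^2_-:c_1c_2=0\}$. We call (1) a *system*, and an NLP system if $m=0$. Unless stated otherwise, functions are $C^1$ germs at the origin.

Put $\Omega:=F^{-1}(\Lambda)$ and $K(x):=\nabla F(x)^\top N_\Lambda(0)$, where the limiting normal cone is

$$N_\Lambda(0)=\mathbb R^p_+\times\mathbb R^q\times\{(u,v):uv=0\text{ or }u,v>0\}^m .$$

The origin is M-stationary if $-\nabla f(0)\in K(0)$. For $m=0$ this is the KKT condition. A *CQ* is a condition on $F$ under which the origin is M-stationary for every $f$ that it minimizes locally on $\Omega$. We use three CQs, see [12, 22]:

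- *MPEC-Abadie*: the tangent cone $T_\Omega(0)$ equals $L:=\{d:\nabla F(0)d\in\Lambda\}$;
- the *error bound property*: $\operatorname{dist}(x,\Omega)\le C\operatorname{dist}(F(x),\Lambda)$ near $0$, for some $C$;
- *MPEC-CCP*: $\limsup_{x\to0}K(x)\subset K(0)$.

We call these the *basic properties*. The second implies the first, and linear systems have all three [23]. A condition is *locally preserved* if the feasible points at which it holds form a relatively open set.

For a mapping $F$ with $F(0)=0$, set

$$F^{[\varepsilon]}(x):=F(\varepsilon x)/\varepsilon\quad(\varepsilon\ne0),\qquad F^{[0]}(x):=\nabla F(0)x .$$

We call $F^{[-1]}$ the *mirror* of $F$. Since $\Lambda$ is a cone, $F^{[\varepsilon]}$ has the same basic properties as $F$ if $\varepsilon>0$, and the same as the mirror if $\varepsilon<0$. Since $\nabla F^{[\varepsilon]}(x)=\nabla F(\varepsilon x)$, MPEC-CCP passes from $F$ to every $F^{[\varepsilon]}$.

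The rank of a family of functions means the rank of its gradients. We often use the following form of the constant rank theorem without mention.

**Lemma 2.1.** *If $\{f_1,\dots,f_s\}$ has constant rank $r$ near $0$ and $\nabla f_1(0),\dots,\nabla f_r(0)$ are linearly independent, then each $f_i$ is a $C^1$ function of $(f_1,\dots,f_r)$ near $0$.*

**Definition 2.1.** A *lifting* of $F$ is a system in variables $(x,y,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^l$ of the form

$$F(x)+y\mathbf 1\in\Lambda,\qquad y=0,\qquad \hat g(x,y,w)\le0, \tag{2}$$

where $\mathbf 1=(1,\dots,1)$, $\hat g(0)=0$, and $\nabla_w\hat g(0)d<0$ for some $d\in\mathbb R^l$.

Two systems $F,G$ with the same $\Lambda$ are *equivalent* if $G_i=\phi_i\circ F_i\circ\Phi$ for all $i$, where $\Phi(0)=0$, $\nabla\Phi(0)=I$, $\phi_i(0)=0$ and $\phi_i'(0)=1$.

The new inequalities in (2) can always be satisfied by moving $w$ along $d$, so they do not restrict $x$.

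**Lemma 2.2.** *A system, its liftings and the systems equivalent to it have the same basic properties.*

*Proof.* The mapping $(z_i)\mapsto(\phi_i(z_i))$ is a local diffeomorphism that preserves $\Lambda$, and $N_\Lambda(0)$ is invariant under positive scalings of the coordinates. Together with the chain rule, this settles equivalence.

Passing to $F+y\mathbf 1\in\Lambda$, $y=0$ replaces $\Omega$, $L$ and $K(x)$ by $\Omega\times\{0\}$, $L\times\{0\}$ and $K(x)\times\mathbb R$. The new residual is comparable to $\operatorname{dist}(F(x),\Lambda)+|y|$. So we may absorb $y$ into $x$ and consider only the addition of $\hat g\le0$.

The new tangent cone is $\{(p,p'):p\in T_\Omega(0),\ \nabla\hat g(0)(p,p')\le0\}$. Indeed, it contains those of these pairs that satisfy the inequalities strictly, and adding small multiples of $(0,d)$ gives the others as limits. The new linearized cone has the same form with $L$ in place of $T_\Omega(0)$. The two cones project onto $T_\Omega(0)$ and $L$, which settles MPEC-Abadie.

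Suppose $F$ has an error bound. From $(x,w)$ we reach a feasible point by moving $x$ to a nearest $x'\in\Omega$ and then moving $w$ along $d$ by $O(\|x-x'\|+\|\max\{\hat g(x,w),0\}\|)$. For the converse, apply the lifted error bound at $(x,C\|x\|d)$, where $\hat g\le0$ if $C$ is large.

Finally, the new multiplier cone is $K(x)\times\{0\}+\{\nabla\hat g(x,w)^\top\mu:\mu\ge0\}$. Taking the product with $(0,d)$ shows that $\mu$ is bounded along any convergent sequence of elements of these cones, and that $\mu=0$ for elements with zero $w$-component. These facts give the two implications for MPEC-CCP. □

## 3 Constraint qualifications of constant rank type

**Definition 3.1.** For a set $S$ of components of $F$, let

$$R_F(S):=\limsup_{x\to0}\ \operatorname{rank}\{\nabla F_i(x):i\in S\}.$$

a) The *profile* of $F$ is $(\Lambda,\nabla F(0),R_F)$. A condition is of *constant rank type* if it depends only on the profile.

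b) A profile *guarantees* a property if every $C^1$ system with that profile has the property.

c) A system $G$ *imitates* $F$ if it has the same $\Lambda$, $\nabla G(0)=\nabla F(0)$, and every set of components that has constant rank near $0$ for $F$ has constant rank near $0$ for $G$.

Systems with equal profiles imitate each other. For any property $\mathcal P$, the condition "the profile guarantees $\mathcal P$" is the weakest condition of constant rank type that implies $\mathcal P$.

*Remark 1.* A set $S$ has constant rank exactly when $R_F(S)$ equals its rank at $0$. It stays linearly dependent exactly when $R_F(S)<|S|$. Hence LICQ, MFCQ, CRCQ, RCRCQ, CPLD, RCPLD and CRSC are of constant rank type. So are MPEC-NNAMCQ, MPEC-RCPLD, MPEC-CRSC and MPEC-RNNAMCQ. The definition does not cover conditions that use ranks on a submanifold, as in [14], or signs of linear relations at nearby points.

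A small example shows that profiles contain more information than CRSC uses.

**Example 3.1.** In the variables $(t,r_1,r_2,s_1,s_2)$, put $v_i:=r_i+ts_i$ and consider

$$t=r_1=v_1=0,\qquad r_2,\ s_1,\ s_2,\ s_1+s_2,\ v_2,\ v_1+v_2\le0 .$$

The direction $(0,0,-1,-1,-1)$ satisfies the linearized equations and strictly decreases every inequality. The equations do not have constant rank, so CRSC fails.

Take any imitating system, and use the counterparts of $t,r_i,s_i$ as coordinates. Let $V_i,S,W$ be the counterparts of $v_i$, $s_1+s_2$, $v_1+v_2$. Lemma 2.1 gives

$$V_i=V_i(t,r_i,s_i),\qquad S=S(s_1,s_2),\qquad W=\Theta(V_1,V_2)=\Psi(t,r_1,r_2,S).$$

Thus $\partial_i\Theta\,\partial_{s_i}V_i=\partial_S\Psi\,\partial_{s_i}S$, where $\partial_i\Theta$ and $\partial_{s_i}S$ are close to $1$. So $\partial_{s_1}V_1$ and $\partial_{s_2}V_2$ vanish at the same points. The second vanishes when $t=r_2=s_2=0$, hence $V_1(0,0,s_1)\equiv0$. The equation $V_1=0$ is therefore redundant, and the other constraints satisfy MFCQ. By [24], the profile guarantees the error bound property.

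We now show that ranks can impose any finite set of polynomial identities.

**Definition 3.2.** A *description* of a system $F$ is a pair $(U,\mathcal I)$ as follows.

- $U=(u_1,\dots,u_N)$ is a list of $C^1$ germs in variables $\xi=(x,h)$, with $U(0)=0$. The block $h$ may be empty. The coordinates of $\xi$ and the components of $F$ are among the members of $U$.
- $\mathcal I$ is a finite set of real polynomials $Q$ with $Q(U(\xi))\equiv0$. For each $i$ it includes an identity $F_i=\langle\nabla F_i(0),x\rangle+Q_i(U)$, where $Q_i$ has no constant or linear terms.

A *companion* is a list $U^*$ of $C^1$ germs in $\xi$ such that:

(C1) $U^*(0)=0$, $\nabla U^*(0)=\nabla U(0)$, and the coordinate members are unchanged;

(C2) every subfamily of constant rank in $U$ has constant rank in $U^*$;

(C3) $Q(U^*)\equiv0$ for all $Q\in\mathcal I$.

We write $F^*$ for the members of $U^*$ in the positions of $F$. By (C2) for the family $\{x,F\}$, they depend on $x$ only.

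**Theorem 3.1.** *For every description $(U,\mathcal I)$ of $F$ there is a lifting $\hat F$ of $F$ with the following property. Every system that imitates $\hat F$ is equivalent to a lifting of $(F^*)^{[\varepsilon]}$, for some companion $U^*$ and some $\varepsilon\in\mathbb R$.*

*The constraints of $\hat F$ are polynomials in the variables and the members of $U$. These polynomials, and the vector $d$ of Definition 2.1, depend only on $\mathcal I$ and on the indexing of $U$. They are rational and computable if $\mathcal I$ is rational. The numbers of variables and constraints are bounded in terms of $N$, $|\mathcal I|$ and the degrees in $\mathcal I$.*

The proof is in the appendix. Inequalities can be imposed as well.

**Lemma 3.2.** *Let $Z$ be a closed semialgebraic set with $U(\xi)\in Z$ near $0$. Then the description can be enlarged so that the first $N$ members of every companion take values in $Z$ near $0$.*

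*Proof.* A closed semialgebraic set has the form $\bigcup_j\bigcap_i\{f_{ij}\ge0\}$ with finitely many polynomials $f_{ij}$ [25, Theorem 2.7.2]. Near $0$ we may discard the pieces that miss $0$ and the inequalities that are strict at $0$. So assume $f_{ij}(0)=0$. Add the $C^1$ members

$$p_{ij}:=\max\{f_{ij}(U),0\}^{3/2},\qquad q_{ij}:=\max\{-f_{ij}(U),0\}^{3/2},$$

and the identities $f_{ij}(U)^3=p_{ij}^2-q_{ij}^2$ and $\prod_j\sum_iq_{ij}^2=0$. For a companion, at each point there is a $j$ for which all $q^*_{ij}$ vanish. Then $f_{ij}(U^*)\ge0$ for all $i$. □

## 4 Relationship between rank conditions and other MPEC-CQs

### 4.1 Polynomial systems, MPEC-Abadie and the error bound property

**Theorem 4.1.** *Every polynomial system $F$ has a polynomial lifting $\hat F$ such that each $C^1$ system imitating $\hat F$ is equivalent to a lifting of $F^{[\varepsilon]}$ for some $\varepsilon\in\mathbb R$.*

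*Proof.* Take $U=(x,F(x))$ and the identities $u_{n+i}=F_i(u_1,\dots,u_n)$. The only companion is $U$ itself. Apply Theorem 3.1. □

**Corollary 4.2.** *Let $F$ be a polynomial system and $\mathcal P$ a basic property. Some lifting of $F$ has a profile that guarantees $\mathcal P$ if and only if both $F$ and its mirror have $\mathcal P$.*

*Proof.* If both have $\mathcal P$, then so does every $F^{[\varepsilon]}$, and Theorem 4.1 and Lemma 2.2 apply. Conversely, the mirror of a lifting of $F$ has the same profile as that lifting, and it is a lifting of $F^{[-1]}$. Apply Lemma 2.2 to both. □

**Example 4.1.** (The mirror cannot be omitted.) The system $\pm x_2-x_1^2\le0$ has an error bound. Its mirror $\pm x_2+x_1^2\le0$ has feasible set $\{0\}$, while its linearized cone is a line. So no rank condition on any lifting can certify that error bound.

### 4.2 Twice differentiable systems and MPEC-CCP

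For MPEC-CCP the mirror plays no role, and the data need not be polynomial.

**Theorem 4.3.** *A $C^2$ system satisfies MPEC-CCP if and only if it has a $C^1$ lifting whose profile guarantees MPEC-CCP.*

*Proof.* Sufficiency follows from Lemma 2.2. For necessity, put $A:=\nabla F(0)$. For a matrix $B$ of the same size, define

$$\delta(B):=\sup_{\gamma\in N_\Lambda(0)}\frac{\operatorname{dist}(B^\top\gamma,K(0))}{\|B^\top\gamma\|},\qquad\text{with } 0/0:=0 .$$

This function is semialgebraic. It is lower semicontinuous, being a supremum of such functions. Since $K(0)$ is a closed cone, a system $G$ with $\nabla G(0)=A$ satisfies MPEC-CCP exactly when $\delta(\nabla G(x))\to0$ as $x\to0$.

Choose a continuous nondecreasing $\mu$ with $\mu(0)=0$ and $\delta(\nabla F(x))\le\mu(\|x\|)$. Then $v(x):=\int_0^{2\|x\|}\mu$ is $C^1$, with $\nabla v(0)=0$ and $v(x)\ge\|x\|\,\delta(\nabla F(x))$.

With $h\in\mathbb R^n$, let $U$ consist of the components of

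$$x,\quad h,\quad x^+:=x+h,\quad F(x),\quad F^+:=F(x+h),\quad v(x),$$
$$J(x):=\nabla F(x)-A,\qquad \bar J(x):=\int_0^1J(\theta x)\,d\theta .$$

Take the identities $x^+=x+h$ and $F=Ax+\bar Jx$. By Lemma 3.2 we may also impose

$$\|F^+-F-(A+J)h\|\le C\|h\|^2,\qquad \|x\|\,\delta(A+J)\le v, \tag{3}$$

where $C$ comes from Taylor's theorem.

Consider a companion. By (C2), $F^*$, $J^*$ and $v^*$ are functions of $x$, and $(F^+)^*$ is a function of $x+h$. Setting $h=0$ in (3) identifies the latter as $F^*(x+h)$. The first inequality then gives $\nabla F^*=A+J^*$. The second gives $\delta(\nabla F^*(x))\le v^*(x)/\|x\|$, which tends to $0$ by (C1). So $F^*$ and every $(F^*)^{[\varepsilon]}$ satisfy MPEC-CCP. Theorem 3.1 and Lemma 2.2 complete the proof. □

## 5 Application: no decidable rank condition is the weakest

We call a condition *decidable* if an algorithm decides it for polynomial systems with rational coefficients. The conditions in Remark 1 and the three basic properties are decidable. Indeed, for each such system they are first-order sentences about the real numbers, so Tarski's decision procedure applies.

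By the Davis–Putnam–Robinson–Matiyasevich theorem [26], every recursively enumerable subset of $\mathbb N$ is the set of parameters for which some integer polynomial has a zero in natural numbers. Fix such a set $\mathcal H$ that is not recursive. Replace each unknown by a sum of four squares, and square the polynomial. This gives an integer polynomial $P\ge0$ with

$$a\in\mathcal H\iff P(a,\alpha_1^2,\dots,\alpha_k^2)=0\ \text{ for some }\alpha\in\mathbb Z^k. \tag{4}$$

**Theorem 5.1.** *There is a computable sequence $(G_a)_{a\in\mathbb N}$ of polynomial NLP systems with rational coefficients, with bounded numbers of variables and constraints, such that:*

a) *If $a\notin\mathcal H$, every $C^1$ system that imitates $G_a$ has the three basic properties at the origin, and satisfies CRCQ at all other feasible points near the origin.*

b) *If $a\in\mathcal H$, some polynomial system with the profile of $G_a$ has the origin as a local minimizer of a linear function that is not a KKT point.*

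So the weakest CQ of constant rank type holds for $G_a$ exactly when $a\notin\mathcal H$, and it is therefore undecidable. The same is true of the weakest condition of constant rank type that implies any given basic property.

**Corollary 5.2.** *For every decidable CQ $\mathcal Q$ of constant rank type there is a strictly weaker decidable CQ $\mathcal Q'$ of constant rank type. It implies every basic property that $\mathcal Q$ implies, and it is locally preserved if $\mathcal Q$ is.*

*Proof.* The set of $a$ for which $G_a$ satisfies $\mathcal Q$ is recursive, and by part b) it is disjoint from $\mathcal H$. It cannot be the whole complement of $\mathcal H$. So some $G_a$ with $a\notin\mathcal H$ violates $\mathcal Q$.

Let $\mathcal Q'$ hold when the system satisfies $\mathcal Q$, or imitates this $G_a$, or is an NLP system satisfying CRCQ. For NLP systems, CRCQ is locally preserved and implies the basic properties [1, 7, 11]. The claims now follow from part a). □

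We turn to the construction of $G_a$. Write $x=(s,t,z)\in\mathbb R\times\mathbb R\times\mathbb C^k=\mathbb R^n$. Let $\Theta_j$ be the vector field that generates the rotation $z_j\mapsto e^{i\theta}z_j$, and define

$$\mathcal D_a:=t\,\partial_t-P(a,-\Theta_1^2,\dots,-\Theta_k^2).$$

This real operator has polynomial coefficients. Its order is at most some $M\ge1$ independent of $a$. It acts diagonally on monomials in $s,t,z,\bar z$. Hence the complex polynomial solutions of $\mathcal D_au=0$ are the combinations, with coefficients in $\mathbb C[s]$, of

$$m_{\beta\gamma}:=t^{p(\beta,\gamma)}z^\beta\bar z^\gamma,\qquad p(\beta,\gamma):=P\big(a,(\beta_1-\gamma_1)^2,\dots,(\beta_k-\gamma_k)^2\big), \tag{5}$$

where $\beta,\gamma\in\mathbb N^k$. Let $\mathcal U_a$ be the space of real polynomial solutions divisible by $s^{M+3}$.

For $u\in\mathcal U_a$ and $\kappa\in s^2\mathbb R[s]$, put $\psi(s):=\int_0^s\kappa^2$ and consider the system

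$$t=0,\quad \operatorname{Re}z_j-s=0,\quad \operatorname{Im}z_j=0,\quad -s\le0,\quad \varphi:=s\psi^2(u^4-t^2-\psi^2)\le0. \tag{6}$$

Its equations define the line spanned by $e:=(1,0,(1,\dots,1))$.

We give (6) a description in the variables $(x,h)$, with $h\in\mathbb R$. Fix a rational basis $d_1,\dots,d_n$ of $\mathbb R^n$ in which $d_i$ has $s$-component $i$. Write $u_\nu:=\partial_{d_1}^{\nu_1}\cdots\partial_{d_n}^{\nu_n}u$, and let $\nu+1_i$ denote $\nu$ with its $i$-th entry increased by one. The members of $U$ are:

- $x$, $h$, the functions in (6), and the components of each $x+hd_i$;
- $u_\nu(x)$ for $|\nu|\le M$, and $u_\nu(x+hd_i)$ for $|\nu|<M$;
- $\kappa(s)$, $\psi(s)$ and $\psi(s+h)$;
- the polynomials $\rho_{\nu i}$ and $\rho_0$ defined by

$$u_\nu(x+hd_i)=u_\nu+h\,u_{\nu+1_i}+h^2\rho_{\nu i},\qquad \psi(s+h)=\psi+h\kappa^2+h^2\rho_0. \tag{7}$$

The identities are (7), the formulas for $x+hd_i$ and for the functions in (6), and the equation $\mathcal D_au=0$ written in terms of $x$ and the $u_\nu$. They do not depend on $(u,\kappa)$. Every member that involves $u$ or $\kappa$ has zero value and zero gradient at the origin.

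Theorem 3.1 now gives a lifting (2) of (6) whose Jacobian at $0$ is independent of $(u,\kappa)$. Choose an integer $T$ so large that $\nabla\hat g(0)\hat e<0$ for $\hat e:=(e,0,Td)$. Add the equations $w-Tsd=0$, and call the result $G_{u,\kappa}$. Its equations have independent gradients and define the line $\mathbb R\hat e$. All its inequalities except $\varphi+y\le0$ have negative derivative along $\hat e$ at $0$.

The next lemma shows that the profile cannot detect an added solution of the differential equation. Its proof is in the appendix.

**Lemma 5.3.** *From $a$ one can compute $u_a\in\mathcal U_a$ and $\kappa_a\in s^2\mathbb R[s]$, with rational coefficients, that have the following property. Let $v\in\mathcal U_a$. For all but finitely many $c\in\mathbb R$ and every $j\ge2$, there is a nonzero $\kappa\in s^j\mathbb R[s]$ such that $G_{u_a+cv,\kappa}$ has the profile of $G_{u_a,\kappa_a}$.*

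*Proof of Theorem 5.1.* Put $G_a:=G_{u_a,\kappa_a}$. Computability and the size bound follow from Theorem 3.1 and Lemma 5.3.

a) Let $a\notin\mathcal H$. We first study a companion of the description, and omit the stars.

By (C2), each $u_\nu$ is a function of $x$, and its shifted member is a function of $x+hd_i$. Setting $h=0$ in (7) shows that these two functions agree. Then (7) gives $\partial_{d_i}u_\nu=u_{\nu+1_i}$. Thus $u$ is $C^M$ and $\mathcal D_au=0$. In the same way, $\psi$ and $\kappa$ depend on $s$ only, and $\psi'=\kappa^2\ge0$.

Fix a small $(s,z)$, and let $c_\alpha$ be the Fourier coefficients of

$$\theta\mapsto u(s,0,e^{i\theta_1}z_1,\dots,e^{i\theta_k}z_k).$$

The equation $\mathcal D_au=0$ at $t=0$ gives $P(a,\alpha_1^2,\dots,\alpha_k^2)\,c_\alpha=0$ for all $\alpha\in\mathbb Z^k$. By (4), every $c_\alpha$ is zero. So $u$ vanishes on $\{t=0\}$, and $|u|\le C|t|$ near $0$. Since $s\psi\psi'\ge0$, near $0$ we have

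$$\begin{aligned}\partial_e\varphi&=(\psi^2+2s\psi\psi')(u^4-t^2-\psi^2)+s\psi^2(4u^3\partial_eu-2\psi\psi')\\&\le\psi^2\big(-\tfrac12t^2+C'|t|^3\big)\le0 .\end{aligned}$$

Moreover $\varphi(se)=-s\psi(s)^4$. On each side of $0$, the monotone function $\psi$ is locally either nowhere zero or identically zero. Hence, for every $\varepsilon\in\mathbb R$, the function $\tilde\varphi:=\varphi^{[\varepsilon]}$ satisfies:

(i) $\partial_e\tilde\varphi\le0$ near $0$;

(ii) for each small $s>0$, either $\tilde\varphi(se)<0$ or $\tilde\varphi\equiv0$ near $se$.

Now let $G$ imitate $G_a$. Apply Theorem 3.1 to $G$ without the counterparts of the equations $w-Tsd=0$. Up to equivalence, $G$ then consists of a lifting of (6), with $\tilde\varphi$ in place of $\varphi$, and of those additional equations. Equivalence changes neither the Jacobian at $0$ nor any rank.

At points $X$ near $0$, the gradients of the equations are independent. Their common kernel is spanned by a continuous field of the form $\hat e(X)=(e,0,*)$, with $\hat e(0)=\hat e$. By (i), $\tilde\varphi+y$ has nonpositive derivative along this field. The other inequalities have negative derivative. Therefore

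$$K(X)=\{\omega:\langle\omega,\hat e(X)\rangle\le0\},$$

and MPEC-CCP holds.

Without the constraint $\tilde\varphi+y\le0$, the system satisfies MFCQ. Its feasible set is then an arc on which $x=se$, $y=0$ and $s\ge0$. By (ii), the omitted constraint is redundant. The error bound for $G$, and with it the Abadie CQ, thus follows from MFCQ [24].

At a point of the arc with $s>0$, only the inequality $\tilde\varphi+y\le0$ can be active. If it is, its function coincides near that point with the equality constraint function $y$, by (ii). So CRCQ holds there.

b) Let $a\in\mathcal H$, and take a zero $\alpha\in\mathbb N^k$ in (4). By (5), $v:=s^{M+3}\operatorname{Re}z^\alpha$ lies in $\mathcal U_a$, and $v(se)=s^{M+3+|\alpha|}$. Choose $c$ as in Lemma 5.3 such that $u:=u_a+cv$ does not vanish identically on $\mathbb Re$. Let $j$ be the order of $u(se)$ at $s=0$, and take $\kappa$ from the lemma.

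Then $\psi\not\equiv0$ and $\psi^2=O(s^{4j+2})$, so $\varphi(se)>0$ for small $s>0$. The origin is thus an isolated feasible point of $G_{u,\kappa}$, and it locally minimizes $-s$. But $\hat e$ lies in the linearized cone and is a descent direction for $-s$. Hence the origin is not a KKT point. □

## 6 Conclusions

After a lifting, rank conditions capture MPEC-CCP exactly for $C^2$ data. For polynomial data they capture the error bound property and MPEC-Abadie up to the mirror symmetry. They are expressive enough to encode Diophantine equations, so the sequence of conditions from CRCQ to MPEC-CRSC has no decidable last term.

The liftings are large and are not proposed as practical tests. The results also concern only the information in Definition 3.1. They show that a decidable criterion covering all CQs of constant rank type must use information beyond the profile.

## References

[1] Janin, R.: Directional derivative of the marginal function in nonlinear programming. Mathematical Programming Study **21**, 110–126 (1984)

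[2] Qi, L., Wei, Z.: On the constant positive linear dependence condition and its application to SQP methods. SIAM Journal on Optimization **10**, 963–981 (2000)

[3] Minchenko, L., Stakhovski, S.: On relaxed constant rank regularity condition in mathematical programming. Optimization **60**, 429–440 (2011)

[4] Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: A relaxed constant positive linear dependence constraint qualification and applications. Mathematical Programming **135**, 255–273 (2012)

[5] Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: Two new weak constraint qualifications and applications. SIAM Journal on Optimization **22**, 1109–1135 (2012)

[6] Guo, L., Lin, G.H., Ye, J.J.: Second-order optimality conditions for mathematical programs with equilibrium constraints. Journal of Optimization Theory and Applications **158**, 33–64 (2013)

[7] Guo, L., Zhang, J., Lin, G.H.: New results on constraint qualifications for nonlinear extremum problems and extensions. Journal of Optimization Theory and Applications **163**, 737–754 (2014)

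[8] Chieu, N.H., Lee, G.M.: Constraint qualifications for mathematical programs with equilibrium constraints and their local preservation property. Journal of Optimization Theory and Applications **163**, 755–776 (2014)

[9] Xu, M., Ye, J.J.: Relaxed constant positive linear dependence constraint qualification for disjunctive systems. arXiv:2204.09869

[10] Ramos, A.: Two new weak constraint qualifications for mathematical programs with equilibrium constraints and applications. Optimization Online (2017)

[11] Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: A cone-continuity constraint qualification and algorithmic consequences. SIAM Journal on Optimization **26**, 96–110 (2016)

[12] Ramos, A.: Mathematical programs with equilibrium constraints: a sequential optimality condition, new constraint qualifications and algorithmic consequences. Optimization Online (2016)

[13] Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM Journal on Applied Mathematics **20**, 164–172 (1971)

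[14] Andreani, R., da Rosa, M., Secchin, L.D.: A new constant-rank-type condition related to MFCQ and local error bounds. Preprint (2025)

[15] Hamada, N., Hayano, K., Teramoto, H.: Constraint qualification for generic parameter families of constraints in optimization. arXiv:2510.02381

[16] Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. Lecture Notes in Mathematics **1346**, 527–543 (1988)

[17] Evans, D.M., Hrushovski, E.: Projective planes in algebraically closed fields. Proceedings of the London Mathematical Society **62**, 1–24 (1991)

[18] Aczél, J.: Lectures on Functional Equations and Their Applications. Academic Press (1966)

[19] Becker, J.: A counterexample to Artin approximation with respect to subrings. Mathematische Annalen **230**, 195–196 (1977)

[20] Adler, A.: Some recursively unsolvable problems in analysis. Proceedings of the American Mathematical Society **22**, 523–526 (1969)

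[21] Denef, J., Lipshitz, L.: Power series solutions of algebraic differential equations. Mathematische Annalen **267**, 213–238 (1984)

[22] Ye, J.J.: Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. Journal of Mathematical Analysis and Applications **307**, 350–369 (2005)

[23] Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Mathematical Programming Study **14**, 206–214 (1981)

[24] Robinson, S.M.: Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM Journal on Numerical Analysis **13**, 497–513 (1976)

[25] Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)

[26] Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

## Appendix

**Proof of Theorem 3.1.** We replace the polynomial identities by linear identities in a longer list, and then make those visible to ranks.

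*Step 1: the longer list.* Take new scalar variables $y,b,c$, and put $\zeta:=(\xi,y,b,c)\in\mathbb R^\ell$. We extend $U$ to a list $V=(v_i)$ of germs in $\zeta$, and record linear identities among its members.

Add $y$, $b$, $c$, $c^2$ and each $F_i+y$. Add every monomial in $U$ that occurs in $\mathcal I$, building it by successive products of two members. For each such product $uv$ and each $f\in\{b,\ b+u,\ b+v,\ b+u+v\}$, add $f$, $f+c$, $f-c$ and their squares. Record the definition of each sum or difference, and the identities

$$(f+c)^2+(f-c)^2=2f^2+2c^2, \tag{8}$$

$$2uv=(b+u+v)^2-(b+u)^2-(b+v)^2+b^2. \tag{9}$$

These are linear in the members of $V$. So is each identity $Q(U)=0$, which we record too. Finally, give each $v_i$ a duplicate $v_{i'}$ and record $v_i-v_{i'}=0$.

We obtain a finite set $\mathcal L$ of nonzero vectors $\lambda$ with $\sum_i\lambda_iv_i\equiv0$. Order $V$ so that $v_1,\dots,v_\ell$ are the coordinates of $\zeta$.

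*Step 2: the lifting.* Take a further variable $\sigma$, and one variable $r_i$ for each member of $V$. Consider the functions

$$\sigma,\qquad \zeta_j+\sigma,\qquad r_i,\qquad v_i+r_i,\qquad\langle\lambda,r\rangle\quad(\lambda\in\mathcal L). \tag{10}$$

Choose an integer direction $d$ in the variables $(\sigma,r)$ along which each has a nonzero derivative. This only requires avoiding finitely many hyperplanes. Multiply each function by $\pm1$ to make that derivative negative, and let $\hat g$ be the resulting vector. With $w:=(h,b,c,\sigma,r)$, formula (2) defines $\hat F$.

The second paragraph of the theorem is clear from this construction. The signs do not affect ranks, and we ignore them below.

*Step 3: the linear identities persist.* Let $G$ imitate $\hat F$. Denote the counterparts of the functions (10) by $\Sigma,Y_j,R_i,W_i,L_\lambda$. Use $\eta:=(Y-\Sigma\mathbf 1,\Sigma)$ and $r:=R$ as coordinates. This change has derivative $I$ at the origin.

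The following families of $\hat F$ have constant rank. In each, the last function is a function of the others, which have independent gradients:

$$\{\sigma,\ \zeta+\sigma\mathbf 1,\ r_i,\ v_i+r_i\},$$
$$\{r_i:\lambda_i\ne0\}\cup\{\langle\lambda,r\rangle\},\qquad\{v_i+r_i:\lambda_i\ne0\}\cup\{\langle\lambda,r\rangle\}.$$

The first shows that $W_i=W_i(\eta,r_i)$. The second shows that $L_\lambda$ depends only on the $r_i$ with $\lambda_i\ne0$. The third shows that $\nabla L_\lambda$ is, at every point, a linear combination of the corresponding $\nabla W_i$.

Since $\partial_{r_i}W_i(0)=1$, the field $\omega_i:=\nabla_\eta W_i/\partial_{r_i}W_i$ is continuous near $0$. In the linear combination just mentioned, the $r_i$-components determine the coefficients. The $\eta$-components then give

$$\sum_{i:\lambda_i\ne0}\partial_{r_i}L_\lambda(r)\,\omega_i(\eta,r_i)=0. \tag{11}$$

Apply (11) to the identity $v_i-v_{i'}=0$, at $r_{i'}=0$. It gives $\omega_i(\eta,r_i)=\theta_i(r_i)\,\omega_{i'}(\eta,0)$, where $\theta_i$ is continuous and $\theta_i(0)=1$. Hence

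$$\omega_i(\eta,r_i)=\theta_i(r_i)\,\omega_i(\eta,0).$$

Let $r_i=\chi_i(\eta)$ be the $C^1$ solution of $W_i=0$. Then $\nabla\chi_i=-\theta_i(\chi_i)\,\omega_i(\eta,0)$. So the function

$$\tilde v_i(\eta):=-\int_0^{\chi_i(\eta)}\frac{d\tau}{\theta_i(\tau)}$$

is $C^1$ and satisfies $\nabla\tilde v_i(\eta)=\omega_i(\eta,0)$. In particular $\tilde v_i(0)=0$ and $\nabla\tilde v_i(0)=(\nabla v_i(0),0)$. Since $\nabla_rL_\lambda(0)=\lambda$, equation (11) at $r=0$ yields

$$\sum_i\lambda_i\tilde v_i\equiv0\qquad(\lambda\in\mathcal L).$$

*Step 4: constant ranks and the original constraints.* Suppose $\{v_i\}_{i\in S}$ has constant rank. Then so does $\{r_i,v_i+r_i\}_{i\in S}$. At $r=0$, the counterpart of this family has rank $|S|+\operatorname{rank}\{\nabla\tilde v_i\}_{i\in S}$. Hence $\{\tilde v_i\}_{i\in S}$ has constant rank.

Each remaining constraint function of $\hat F$, namely $y$ or some $F_j+y$, is a member $v_i$ with $\nabla v_i(0)\ne0$. Let $E$ be its counterpart in $G$. The family $\{\sigma,\zeta+\sigma\mathbf 1,v_i\}$ has constant rank, so $E$ depends on $\eta$ only. The family $\{r_i,v_i+r_i,v_i\}$ has constant rank $2$, so $\{\tilde v_i,E\}$ has constant rank $1$. Thus

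$$E=\phi(\tilde v_i),\qquad\phi(0)=0,\quad\phi'(0)=1. \tag{12}$$

Now use $(\tilde v_1,\dots,\tilde v_\ell,\Sigma,R)$ as coordinates, and call them $(\zeta,\sigma,r)$ again. This change also has derivative $I$ at $0$.

The families $V$, $U$ and $\{x,F\}$ have constant rank. Therefore $\tilde V$ depends only on $\zeta$, its part $\tilde U$ only on $\xi$, and its part $\tilde F$ only on $x$. By the recorded identities, the member of $\tilde V$ that corresponds to $F_j+y$ is $\tilde F_j+y$. The counterpart of $\hat g$ has the same Jacobian at $0$ as $\hat g$. Together with (12), this shows that $G$ is equivalent to a lifting of $\tilde F$.

*Step 5: products persist up to one common factor.* Write $[g]$ for the member of $\tilde V$ that corresponds to a member $g$ of $V$. For $g\in\{f,c,f+c,f-c\}$ as in (8), the pair $\{g,g^2\}$ has constant rank $1$. So $[g^2]=\phi_g([g])$, where $\phi_g$ is $C^1$ and $\phi_g(0)=\phi_g'(0)=0$.

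The gradients of $[f]$ and $[c]$ are independent. Hence (8) gives, for all small $\alpha,\beta\in\mathbb R$,

$$\phi_{f+c}(\alpha+\beta)+\phi_{f-c}(\alpha-\beta)=2\phi_f(\alpha)+2\phi_c(\beta).$$

Adding the two partial derivatives, we get $\phi_{f+c}'(\alpha+\beta)=\phi_f'(\alpha)+\phi_c'(\beta)$. Setting $\alpha=0$ or $\beta=0$ shows that the three derivatives coincide. Their common value is continuous and additive near $0$, hence linear. Therefore $\phi_f(\tau)=\phi_c(\tau)=\varepsilon\tau^2$ near $0$. The number $\varepsilon$ is determined by $\phi_c$, so it is the same for every $f$.

Now (9) gives $[uv]=\varepsilon[u][v]$. By induction, $[U^\nu]=\varepsilon^{|\nu|-1}\tilde U^\nu$ for each listed monomial. Thus $Q^{[\varepsilon]}(\tilde U)\equiv0$ for all $Q\in\mathcal I$.

If $\varepsilon\ne0$, then $U^*(\xi):=\varepsilon\tilde U(\xi/\varepsilon)$ is a companion and $\tilde F=(F^*)^{[\varepsilon]}$. If $\varepsilon=0$, the identities for the $F_i$ in Definition 3.2 give $\tilde F=F^{[0]}$, and we take $U^*:=U$. □

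**Proof of Lemma 5.3.** All systems $G_{u,\kappa}$ have the same Jacobian at the origin, so only the ranks need to be matched. For a polynomial system $G$, the number $R_G(S)$ is the largest rank of $S$ over the whole space, and it is attained on a dense open set.

Let $X$ be a point with $h\ne0$. By Theorem 3.1 and (7), the Jacobian of $G_{u,\kappa}$ at $X$ is a matrix $\mathcal J(X,u,\tau)$ whose entries are fixed rational-coefficient polynomials in:

- $X$ and $1/h$;
- the jets of $u$ of order $M+1$ at the points $x,\ x+hd_1,\dots,\ x+hd_n$;
- the vector $\tau=(\psi(s),\psi(s+h),\kappa(s),\kappa'(s),\kappa(s+h))$.

Let $R^*(S)$ be the largest rank of the rows $S$ of $\mathcal J$, over all such $X$, all $u\in\mathcal U_a$ and all $\tau\in\mathbb R^5$. Then $R_{G_{u,\kappa}}\le R^*$ for all $(u,\kappa)$.

*Step 1: $R^*$ is computable.* Put $D:=(M+1)\max\{1,\deg p\}$. Let $\mathcal U^0\subset\mathcal U_a$ be spanned by the real and imaginary parts of

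$$s^{M+3+i}\,m_{\beta\gamma},\qquad 0\le i<(n+1)(M+2),\quad(\beta,\gamma)\in\{0,\dots,D\}^{2k}.$$

Call $X$ *generic* if $h\ne0$ and $s,t,z_1,\dots,z_k$ are nonzero at each of the $n+1$ points above. These points then have distinct $s$-components. We claim that, at a generic $X$, every $u\in\mathcal U_a$ has the same jets at these points as some element of $\mathcal U^0$.

At any one of the points, the jet of $m_{\beta\gamma}$ divided by its value is a vector polynomial in $(\beta,\gamma)$ of degree at most $D$. By Lagrange interpolation, this jet is a linear combination of the jets with $(\beta,\gamma)$ in the grid $\{0,\dots,D\}^{2k}$. So at that point $u$ has the jet of a sum $\sum q_{\beta\gamma}(s)m_{\beta\gamma}$ over the grid, with $q_{\beta\gamma}\in\mathbb C[s]$.

By Hermite interpolation in $s$, one choice of the $q_{\beta\gamma}$ serves all $n+1$ points. It can be taken to be $s^{M+3}$ times polynomials of degree less than $(n+1)(M+2)$. Taking the real part proves the claim.

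Generic points are dense, so $R^*$ is unchanged if $u$ is restricted to the finite-dimensional space $\mathcal U^0$. It can therefore be computed by expanding minors, with $X$, $\tau$ and the coordinates of $u$ as indeterminates.

*Step 2: $R^*$ is attained.* Call $u$ *full* if, for every $S$, the rows $S$ of $\mathcal J(X,u,\tau)$ have rank $R^*(S)$ for some $(X,\tau)$. There are finitely many $S$, so $\mathcal U^0$ contains a full element with rational coefficients.

Let $u$ be full and $j\ge2$. For each $S$, choose a minor of order $R^*(S)$ in the rows $S$ that is not identically zero in $(X,\tau)$. The product of these minors is nonzero at some $(X,\tau)$ in the open set where $0<s<s+h$ and $0<\tau_1<\tau_2$.

This $\tau$ is produced by a smooth function $\kappa$ on $[0,s+h]$ that vanishes near $0$. Indeed, narrow bumps give the three pointwise values, and two further bumps adjust the integrals. Divide this function by the $j$-th power of its argument, and approximate the quotient in the $C^1$ norm by a rational polynomial. We obtain a nonzero $\kappa\in s^j\mathbb Q[s]$ for which the product of minors is still nonzero. Hence $R_{G_{u,\kappa}}=R^*$.

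*Step 3: conclusion.* Enumerate rational pairs $(u,\kappa)\in\mathcal U^0\times s^2\mathbb R[s]$ until one has rank function $R^*$. By Step 2 the search ends. Call the result $(u_a,\kappa_a)$, and note that $u_a$ is full.

For $v\in\mathcal U_a$, the minors of $\mathcal J(X,u_a+cv,\tau)$ are polynomials in $c$. Those that are nonzero at $c=0$ are nonzero for all but finitely many $c$. So $u_a+cv$ is full for all but finitely many $c$, and Step 2 gives the required $\kappa$. □
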